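# How Many Tangents Does a Representer Theorem Need? Sharp Bounds, Rigidity and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulariser which admits a representer theorem is essentially a non-decreasing function of the norm. Without differentiability this is proved by walking from one vector to a longer one along tangents to spheres. We ask how many steps such a walk needs. We show that no real normed space needs more than one step beyond the number required in Hilbert space, and that the extra step can be necessary. No smoothness or strict convexity is assumed. The cases of equality in the corresponding bound for antipodal points characterise inner product spaces and one-dimensional Euclidean summands. In $L^p$ we find the exact asymptotics. Finally we show that the number of steps is precisely the modulus of stability of the representer theorem, which gives a sharp description of the regularisers for which it holds approximately.

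## 1 Introduction

Regularised interpolation selects, among all functions which fit given data, one that minimises a regulariser $\Omega$. In a uniformly convex and uniformly smooth real Banach space $\mathcal B$ with duality map $x\mapsto x^*$ the problem reads
$$\min\{\Omega(f) : f\in\mathcal B,\ x_i^*(f)=y_i \text{ for } i=1,\dots,m\}.$$
The regulariser is called *admissible* if there is always a solution whose dual element lies in the span of the $x_i^*$. This is the *representer theorem*, which reduces the problem to finitely many unknowns.

Argyriou, Micchelli and Pontil [2] proved that a differentiable admissible regulariser on a Hilbert space is a non-decreasing function of the norm. Dinuzzo and Schölkopf [3] weakened differentiability to lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesvári [12] dropped it. Schlegel [8] characterised the admissible regularisers on uniformly convex, uniformly smooth spaces, and later treated wider classes of spaces [9, 10].

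The central idea of [8] is geometric. An admissible regulariser cannot decrease when we move from $f$ along a tangent to the sphere through $f$. By [8, Lemma 3.3] finitely many such steps lead from $f$ to any $g$ with $\|g\|>\|f\|$. In this paper we ask *how many steps are needed, and which space is the hardest to walk around*. This matters as soon as the representer theorem holds only approximately, since then every step incurs an error.

In Hilbert space the optimal walk is the regular spiral used in [3]. With $N\ge3$ steps it reaches every $g$ with $\|g\|\ge\sigma_N\|f\|$, where
$$\sigma_N=\cos^{-N}(\pi/N),\qquad \log\sigma_N\sim\frac{\pi^2}{2N}.$$
The argument in [8] controls each step by the modulus of smoothness. For $L^p$ with $p<2$ this leads to the order $N^{1-p}$ instead of $N^{-1}$, and it gives no rate common to all spaces. As Hilbert space is the smoothest space, one might expect it to be the easiest case.

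We show that, up to one step, it is the hardest. *In every real normed space of dimension at least two, $N+1$ steps reach every $g$ with $\|g\|\ge\sigma_N\|f\|$.* If $g$ is a negative multiple of $f$ then $N$ steps suffice, and *this is optimal for every $f$ only in inner product spaces*. To our knowledge the question has not been studied outside Hilbert space.

The closest earlier result on the geometric side is Tabachnikov's inequality for centro-affine polygons [11], which he related to the Blaschke–Santaló inequality. We use a multiplicative form of it. To apply it to an arbitrary norm we inscribe a polygon which maximises a product of determinants, extending Auerbach's classical choice of a basis.

Section 2 expresses walks through products of norming functionals. In Section 3 we state the main bound, prove two lemmas on polygons and deduce the bound from them. Section 4 treats the cases of equality and the spaces $L^p$. In Section 5 we return to regularisers. The appendix shows that the extra step cannot be removed.

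### 1.1 Notation

Unless stated otherwise $\mathcal B$ is any real normed space of dimension at least two, and $S$ is its unit sphere. We write
$$J(x)=\{x^*\in\mathcal B^* : x^*(x)=\|x\|^2,\ \|x^*\|=\|x\|\}.$$
As in [8], a uniformly convex and uniformly smooth Banach space is called *uniform*. There $J(x)$ is a single functional and $x^*(y)$ is the semi-inner product $[y,x]$.

In a plane, $u\wedge v$ denotes a fixed determinant form, $|K|$ the area of $K$, and $K^\circ$ its polar body. Whenever $N$ is fixed we put $\theta=\pi/N$.

## 2 Tangent walks

**Definition 2.1** *(Tangent step).* A tangent step leads from $f\neq0$ to $f+f_T$, where $f^*(f_T)=0$ for some $f^*\in J(f)$. We write $n(f,g)$ for the least number of steps leading from $f$ to $g$, possibly infinite. For $x,y\in S$ we set
$$\Lambda_N(x,y)=\inf\{\lambda>0 : n(x,\lambda y)\le N\}.$$

The condition on $f_T$ is James orthogonality [4], that is $\|f+tf_T\|\ge\|f\|$ for all real $t$. So a walk in a subspace is also a walk in $\mathcal B$, and $1\le\Lambda_{N+1}\le\Lambda_N$. We allow $f_T=0$.

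An *$N$-chain* from $x$ to $y$ consists of unit vectors $x_0=x,x_1,\dots,x_N=y$ and functionals $x_j^*\in J(x_j)$. Its *product* is $\prod_{j=0}^{N-1}x_j^*(x_{j+1})$.

**Proposition 2.2.** Let $N\ge2$. Then $1/\Lambda_N(x,y)$ is the supremum of the products of all $N$-chains from $x$ to $y$. If some chain has product $P>0$, then $n(x,\lambda y)\le N$ for every $\lambda\ge1/P$.

**Proof.** Normalising a walk $f_0=x,\dots,f_N=\lambda y$ gives a chain with factors $\|f_j\|/\|f_{j+1}\|$ and product $1/\lambda$. Conversely, changing the sign of an inner pair $(x_j,x_j^*)$ does not change the product. So a chain with product $P>0$ may be assumed to have positive factors. Then $f_k=x_k/\prod_{j<k}x_j^*(x_{j+1})$ is a walk from $x$ to $y/P$.

For the last claim we work in a subspace of finite dimension at least two which contains the chain. The set of pairs $(z,z^*)$ with $\|z\|=1$ and $z^*\in J(z)$ is compact and projects onto the sphere with convex fibres, so it is connected. The product is continuous in $(x_1,x_1^*)$ and vanishes when $x_0^*(x_1)=0$. Hence it takes every value in $[0,P]$. ∎

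In an inner product space the factors are cosines. Let $\vartheta$ be the angle between $x$ and $y$. The triangle inequality for angles and the concavity of $\log\cos$ give, for $N\ge3$,
$$\Lambda_N(x,y)=\cos^{-N}(\vartheta/N),\qquad\text{so that}\quad\Lambda_N(x,-x)=\sigma_N. \tag{1}$$
Two steps never reach a negative multiple of $x$, because $\langle x,z\rangle\langle z,-x\rangle\le0$.

The function $(-\log\cos t-t^2/2)/t^4$ has positive Taylor coefficients in $t^2$ and is below $1/8$ at $\pi/3$. This gives the explicit bound
$$\log\sigma_N\le\frac{\pi^2}{2N}+\frac{\pi^4}{8N^3}\le\frac{\pi^2}{2(N-1)}. \tag{2}$$

## 3 The number of tangent steps

**Theorem 3.1.** Let $N\ge3$ and $x,y\in S$.

1. If $\|g\|\ge\sigma_N\|f\|>0$ then $n(f,g)\le N+1$. In particular $\Lambda_{N+1}(x,y)\le\sigma_N$.
2. $\Lambda_N(x,-x)\le\sigma_N$.
3. If $K$ is the unit ball of a two-dimensional subspace containing $x$ and $y$, then
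$$\limsup_{N\to\infty}N\log\Lambda_N(x,y)\le\tfrac12|K|\,|K^\circ|.$$

For example four steps suffice whenever $\|g\|\ge8\|f\|$, and five whenever $\|g\|\ge4\|f\|$. The second statement is sharp by (1). The following proposition, proved in the appendix, shows that $N+1$ cannot be replaced by $N$ in the first.

**Proposition 3.2.** For every $N\ge3$ there is a two-dimensional uniform space with unit vectors $x,y$ such that $\Lambda_N(x,y)>\sigma_N$.

The proof of the theorem takes place in a plane $E$ and rests on two lemmas. By a *polygon* we mean a sequence $(x_j)_{j\in\mathbb Z}$ in $E$ with $x_{j+N}=-x_j$ and $x_i\wedge x_j>0$ for $0<j-i<N$. We attach to it the positive numbers
$$a_j=x_j\wedge x_{j+1},\qquad c_j=x_{j-1}\wedge x_{j+1},\qquad \Pi=\prod_{j=1}^N\frac{c_j}{2a_j}.$$
Tabachnikov [11, Theorem 1] proved that $\sum c_j\ge2N\cos\theta$ if all $a_j$ equal one. We need the corresponding bound for the product, without a normalisation.

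**Lemma 3.3.** Every polygon satisfies $\Pi\ge\cos^N\theta$. If equality holds, then a linear map $E\to\mathbb R^2$ sends
$$w_j=\rho_jx_j,\qquad \rho_j=\sqrt{c_j/(a_{j-1}a_j)},$$
to $(\cos j\theta,\sin j\theta)$ for every $j$.

**Proof.** Put $b_j=1/(a_j\rho_j\rho_{j+1})$, so that $\prod_{j=1}^N2b_j=1/\Pi$. The identity $c_jx_j=a_jx_{j-1}+a_{j-1}x_{j+1}$ becomes
$$w_j=b_{j-1}w_{j-1}+b_jw_{j+1}. \tag{3}$$
On real sequences with $v_{j+N}=-v_j$ consider the quadratic form
$$Q(v)=\sum_{j=1}^N\left(v_j^2-2b_jv_jv_{j+1}\right).$$
By (3) its kernel contains the sequences $(L(w_j))$ with $L\in E^*$. Subtracting one of them, we may assume $v_0=0$. The sequence $u_j=w_0\wedge w_j$ satisfies the recursion (3), vanishes at $0$ and $N$, and is positive in between. Expanding the squares now verifies the classical ground state identity
$$Q(v)=\sum_{j=1}^{N-2}b_ju_ju_{j+1}\left(\frac{v_{j+1}}{u_{j+1}}-\frac{v_j}{u_j}\right)^2 .$$
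Thus $Q\ge0$, and $Q$ vanishes only on the sequences $(L(w_j))$. In particular
$$0\le Q\big((\cos j\theta)_j\big)+Q\big((\sin j\theta)_j\big)=N-\cos\theta\sum_{j=1}^N2b_j .$$
The inequality of arithmetic and geometric means gives $1/\Pi\le\cos^{-N}\theta$. If equality holds then $Q$ vanishes on both test sequences, and the two corresponding functionals form the required map. ∎

The second lemma finds a polygon for which $\Pi$ is the product of a chain. Define
$$\ell_j^-(z)=\frac{x_{j-1}\wedge z}{a_{j-1}},\qquad \ell_j^+(z)=\frac{z\wedge x_{j+1}}{a_j},\qquad \ell_j=\frac{\ell_j^-+\ell_j^+}{2}.$$
All three functionals take the value $1$ at $x_j$. Moreover
$$k_j^+:=\ell_j(x_{j+1})=\frac{c_j}{2a_{j-1}},\qquad k_j^-:=\ell_j(x_{j-1})=\frac{c_j}{2a_j},\qquad \prod_{j=1}^Nk_j^+=\prod_{j=1}^Nk_j^-=\Pi. \tag{4}$$

**Lemma 3.4.** Let $E$ be a normed plane. Among the polygons of unit vectors there is one which maximises $a_1\cdots a_N$, and it satisfies $\ell_j\in J(x_j)$ for all $j$. The same holds with $x_0$ prescribed, for all $j$ not divisible by $N$.

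**Proof.** If we allow neighbouring vertices to coincide, the set of polygons becomes compact. The product vanishes on the added configurations, so its maximum is attained at a polygon.

Let $x_j$ be a vertex which is free to move. Maximality and homogeneity give $\sqrt{\ell_j^-(z)\ell_j^+(z)}\le\|z\|$ for $z$ near $x_j$. For $z=x_j+tv$ and $t\searrow0$ this yields
$$1+t\ell_j(v)+O(t^2)\le1+t\|v\|.$$
Hence $\ell_j(v)\le\|v\|$ for all $v$, and $\ell_j\in J(x_j)$. ∎

**Proof** *(Of Theorem 3.1).*

***Part 1:*** *(Arbitrary end points)* Let $E$ be a plane containing $x$ and $y$, oriented so that $x\wedge y\ge0$. Take the unconstrained polygon of Lemma 3.4. Number it so that $x=\alpha x_0+\beta x_1$ with $\alpha\ge0$ and $\beta>0$. Choose $x^*\in J(x)$ and set $d=x^*(x_1)-k_0^+x^*(x_0)$. Using $x^*(x)=1$ and $\ell_0(x)=\alpha+\beta k_0^+>0$ we find
$$\beta d=1-\ell_0(x)x^*(x_0),\qquad \alpha d=\ell_0(x)x^*(x_1)-k_0^+ .$$
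The first identity shows that $d\ge0$, so the second gives $\ell_0(x)x^*(x_1)\ge k_0^+$.

Consider the $(N+1)$-chain $x,x_1,\dots,x_N,-x$ with functionals $x^*,\ell_1,\dots,\ell_N$. Its last factor is $\ell_N(-x)=\ell_0(x)$. So its factors lie in $(0,1]$ and, by (4), its product is at least $\Pi$.

The point $y$ lies between two consecutive points $u,v$ of this chain. Thus $y=su+tv$ with $s,t\ge0$, and $s+t\ge1$ by the triangle inequality. It follows that $u^*(y)\ge u^*(v)$. Replacing $v$ and all later points by $y$ therefore gives a chain from $x$ to $y$ with product at least $\Pi$, and
$$\Lambda_{N+1}(x,y)\le1/\Pi. \tag{5}$$
Lemma 3.3 and Proposition 2.2, applied to $x=f/\|f\|$ and $y=g/\|g\|$, prove the first statement.

***Part 2:*** *(Antipodal end points)* Take the polygon of Lemma 3.4 with $x_0=x$ prescribed. The functionals $\ell_0^\pm$ are independent, so any $x^*\in J(x)$ equals $s\ell_0^-+(1-s)\ell_0^+$ on $E$ for some real $s$. Both $x_0,x_1,\dots,x_N$ and $x_0,x_{-1},\dots,x_{-N}$ are chains from $x$ to $-x$. By (4) their products are
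$$2s\Pi\qquad\text{and}\qquad2(1-s)\Pi. \tag{6}$$
One of these is at least $\Pi\ge\cos^N\theta$.

***Part 3:*** *(The volume product)* Return to the polygon of Part 1. Let $P$ be its convex hull and put $L=-\log\Pi$, so that $0\le L\le\log\sigma_N$. As $k_j^\pm\le1$, (4) gives $k_j^\pm\ge e^{-L}$. Since $a_j/a_{j-1}=k_j^+/k_j^-$, it also gives $a_i/a_j\ge e^{-L}$ for all $i,j$. On the edge $[x_j,x_{j+1}]$ we have $\ell_j\ge e^{-L}$, hence $e^{-L}K\subset P\subset K$.

Identify $E^*$ with $E$ by means of $\wedge$. Then $P^\circ$ has the vertices $(x_{j+1}-x_j)/a_j$, so $|P|=\sum_{j=1}^Na_j$ and
$$|P^\circ|=\sum_{j=1}^N\frac{a_{j-1}+a_j-c_j}{a_{j-1}a_j}=\sum_{j=1}^N\left(\frac{1-k_j^+}{a_j}+\frac{1-k_j^-}{a_{j-1}}\right).$$
With $1-k\ge-k\log k$ we obtain
$$2NLe^{-2L}\le|P|\,|P^\circ|\le e^{2L}|K|\,|K^\circ|.$$
Since $L\to0$ as $N\to\infty$, the third statement follows from (5). ∎

## 4 Hilbert space is the worst case

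We now determine when the antipodal bound is attained. Equality at all points for a single $N$ forces an inner product. Asymptotic equality at a single point splits off a line.

**Theorem 4.1.**

1. Fix $N\ge3$. Then $\Lambda_N(x,-x)=\sigma_N$ for all $x\in S$ if and only if $\mathcal B$ is an inner product space.
2. Fix $x\in S$. Then $\limsup_N N\log\Lambda_N(x,-x)=\pi^2/2$ if and only if there is a hyperplane $Y$ such that $\|tx+y\|^2=t^2+\|y\|^2$ for all $t\in\mathbb R$ and $y\in Y$. In that case $\Lambda_N(x,-x)=\sigma_N$ for all $N\ge3$.

**Proof.** One direction of the first statement is (1). For the other it suffices, by the parallelogram law, to show that every plane $E\subset\mathcal B$ is Euclidean. By assumption, every $N$-chain in $E$ between antipodal points has product at most $\cos^N\theta$.

***Part 1:*** *(Each point determines a rotation)* Let $x\in E$ be a unit vector and take the polygon of Lemma 3.4 with $x_0=x$. By (6) and Lemma 3.3 we must have $\Pi=\cos^N\theta$ and $s=1/2$, whichever $x^*$ was chosen. So $E$ is smooth.

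For $z\ne0$ let $\hat z=z^*/\|z\|^2$. This is the derivative of $\log\|\cdot\|$ at $z$, and it is continuous in $z$. The product of an antipodal chain equals $\prod\hat z_j(z_{j+1})$ for any positive multiples $z_j$ of its points with $z_N=-z_0$.

Lemma 3.3 provides coordinates in which $w_j=e_j:=(\cos j\theta,\sin j\theta)$. Let $I$ be the rotation by $\pi/2$ in these coordinates. From the formula for $\ell_j$ we get $\hat e_j=\langle e_j,\cdot\rangle$. In general
$$\hat z=\frac{\langle z,\cdot\rangle+\hat z(Iz)\langle Iz,\cdot\rangle}{\langle z,z\rangle}. \tag{7}$$
Put $z=e^{uI}e_j$ and $t=\hat z(Iz)$. Replace $e_j$ by $z$ in the forward chain starting at $e_{j-1}$ and in the backward chain starting at $e_{j+1}$. Neither product can exceed $\cos^N\theta$, so
$$\cos(\theta\pm u)\big(\cos(\theta\mp u)\pm t\sin(\theta\mp u)\big)\le\cos^2\theta .$$
Equivalently, $\pm t\cos(\theta\pm u)\sin(\theta\mp u)\le\sin^2u$. As $\hat z(Iz)$ is unchanged by scaling $z$, there is a constant $C$ depending only on $N$ such that
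$$|\hat z(Iz)|\le Cu^2\qquad\text{for } z=e^{(j\theta+u)I}x,\quad j\in\mathbb Z,\quad|u|\le\theta/4. \tag{8}$$

***Part 2:*** *(The rotation does not depend on the point)* The maximum in Lemma 3.4 is bounded away from zero uniformly in $x_0$. So the polygons used in Part 1 lie in a compact set of nondegenerate polygons. The operator $I$ depends continuously on the basis $w_0,w_1$. Hence the closure $G$ of the set of all pairs $(x,I)$ from Part 1 is compact. Every pair in $G$ satisfies (8), $I^2=-1$, and $z\wedge Iz>0$ for $z\neq0$.

Let $(x,I),(x',I')\in G$ and $A=I'-I$. Use coordinates in which $I$ is the standard rotation and $x=e_0$, and write $|\cdot|$ for Euclidean and operator norms. As $I'$ has trace zero, $I'=H+\beta I$ with $H$ symmetric of trace zero. From $I'^2=-1$ and the orientation we get $\beta=\sqrt{1+|H|^2}$, so $|A|\le2|H|$. For $z=e^{uI}x$ we have
$$\langle z,Az\rangle=\langle z,Hz\rangle=h_1\cos2u+h_2\sin2u,\qquad h_1^2+h_2^2=|H|^2. \tag{9}$$

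Suppose first that $x'=x$. Applying (8) to both pairs gives $\hat z(Az)=O(u^2)$ as $u\to0$. By (7) and (8) the expression (9) is then $O(u^2)$, so $H=0$ and $I'=I$. Thus $G$ is the graph of a map $x\mapsto I_x$, which is continuous because $G$ is compact.

Now let $x'\to x$, so that $\varepsilon=|x'-x|+|A|\to0$. For $j=0,1$ the point $z_j=e^{j\theta I'}x'$ equals $e_j+O(\varepsilon)$. By (8) and (7),
$$\hat z_j(I'z_j)=0,\qquad\hat z_j(Iz_j)=O(\varepsilon^2),\qquad\hat z_j=\langle e_j,\cdot\rangle+O(\varepsilon).$$
Hence $\langle e_j,Ae_j\rangle=O(\varepsilon^2)$ for $j=0,1$. Since $\sin2\theta\ne0$, (9) gives $|A|=O(\varepsilon^2)$, and therefore $|A|=O(|x'-x|^2)$.

So $I_x$ has derivative zero with respect to the polar angle of $x$, and equals a constant $I$. By (8) with $j=u=0$ we have $\hat z(Iz)=0$ for all $z\neq0$. The norm is thus invariant under the rotations $e^{uI}$, and $E$ is Euclidean.

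***Part 3:*** *(Equality at one point)* The Blaschke–Santaló inequality states that $|K||K^\circ|\le\pi^2$ for every origin-symmetric planar convex body, with equality only for ellipses (Saint-Raymond [7]). If the upper limit is $\pi^2/2$, Theorem 3.1 therefore shows that every plane through $x$ is Euclidean. We may then take $Y=\ker x^*$ for any $x^*\in J(x)$.

Conversely, given $Y$, define $\Phi(tx+y)=(t,\|y\|)\in\mathbb R^2$. Let $z=tx+y\in S$ and $z^*\in J(z)$. Equality in the Cauchy–Schwarz inequality forces $z^*(x)=t$ and $\|z^*|_Y\|=\|y\|$. Thus $z^*(z')\le\langle\Phi z,\Phi z'\rangle$ for all $z'$. So $\Phi$ maps a chain from $x$ to $-x$ with positive factors to an antipodal Euclidean chain whose product is at least as large. By (1) we get $\Lambda_N(x,-x)\ge\sigma_N$, and Theorem 3.1 gives equality. ∎

**Remark 4.2.** The projections of rank one and norm one are the maps $x^*(\cdot)x$ with $x\in S$ and $x^*\in J(x)$. So for every $N\ge3$ some product of $N$ such projections has a real eigenvalue at most $-\cos^N(\pi/N)$. An eigenvalue strictly below this number occurs exactly when $\mathcal B$ is not an inner product space.

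In $L^p$ we can compute how much is saved. Write $t^{\langle r\rangle}=\operatorname{sgn}(t)|t|^r$. The Mazur map $Mx=x^{\langle p/2\rangle}$ is a bijection from the unit sphere of $L^p$ onto that of $L^2$.

**Theorem 4.3.** Let $\mathcal B=L^p(\mu)$ with $1<p<\infty$, and let $\vartheta$ be the angle between $Mx$ and $My$ in $L^2(\mu)$. Then, uniformly in $x,y\in S$,
$$\lim_{N\to\infty}N\log\Lambda_N(x,y)=\gamma\vartheta^2,\qquad\gamma=\frac{2(p-1)}{p^2}.$$

So walks become cheaper as $p\searrow1$, although the space becomes less smooth. The local expansion used below is familiar from information geometry, where all $\alpha$-divergences induce the Fisher metric [1]. Some care is needed because a step which is small in norm need not be small pointwise.

**Proof.** Let $q$ be the conjugate exponent. For unit vectors $z,z'$ we have
$$1-z^*(z')=\int D(Mz,Mz')\,d\mu,\qquad D(s,t)=\frac{s^2}q+\frac{t^2}p-s^{\langle2/q\rangle}t^{\langle2/p\rangle}.$$
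By Young's inequality and a Taylor expansion, $D(s,t)/(s-t)^2$ extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$. It is homogeneous of degree zero and equals $\gamma$ on the diagonal. Hence
$$c(s-t)^2\le D(s,t)\le C(s-t)^2$$
with $c,C>0$. Fix $0<\eta<\gamma/2$. There is $\kappa>0$ such that $|D(s,t)-\gamma(s-t)^2|\le\eta(s-t)^2$ whenever $|s-t|\le\kappa|s|$. We call such a pair *good*.

***Part 1:*** *(Upper bound)* Assume $\vartheta>0$. Divide a great circle arc of length $\vartheta$ from $Mx$ to $My$ into equal parts by points $u_0,\dots,u_N$. Pointwise we can write $u_j=r\cos(j\vartheta/N-\tau)$, where $\int r^2d\mu=2$.

Then $|u_{j+1}-u_j|\le r\vartheta/N$, so the pair $(u_j,u_{j+1})$ is good unless $|\cos(j\vartheta/N-\tau)|<\vartheta/(\kappa N)$. At each point the number of such $j$ is bounded in terms of $\kappa$ alone. Therefore
$$\sum_j\int D(u_j,u_{j+1})\,d\mu\le(\gamma+\eta)\frac{\vartheta^2}N+O_\eta(N^{-2}).$$
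Each summand is $O(N^{-2})$. So the same bound holds for the negative logarithm of the product of the chain $(M^{-1}u_j)$.

***Part 2:*** *(Lower bound)* We claim that for some large $m$ all real numbers $s_0,\dots,s_m$ satisfy
$$\sum_{j<m}D(s_j,s_{j+1})\ge\frac{\gamma-2\eta}{m}(s_m-s_0)^2. \tag{10}$$
We may assume that $|s_m-s_0|=1$ and that the sum is at most $\gamma/m$. Then every increment is at most $\varepsilon=\sqrt{\gamma/(cm)}$ in modulus. The pairs which are not good lie within distance $\varepsilon(1+1/\kappa)$ of zero. So the good increments have total length at least $1-2\varepsilon(1+1/\kappa)$. The Cauchy–Schwarz inequality gives (10) for large $m$.

Take an $N$-chain from $x$ to $y$ with positive factors and product $e^{-T}$. We may assume $T\le\gamma\pi^2/N$, since otherwise the required bound holds. Repeat the last point until the chain has $km$ steps, where $km<N+m$, and put $u_j=Mx_j$. Using $-\log t\ge1-t$ and integrating (10), we get
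$$T\ge\frac{\gamma-2\eta}m\sum_{l<k}\|u_{(l+1)m}-u_{lm}\|_2^2 .$$
Each of these chords has length $O(\sqrt{m/N})$, so their lengths add up to at least $(1-o(1))\vartheta$. Hence $T\ge(\gamma-2\eta)(1-o(1))\vartheta^2/(N+m)$, uniformly in $x$ and $y$. As $\eta$ was arbitrary the theorem follows. ∎

## 5 Stability is determined by the number of steps

In this section $\mathcal B$ is uniform. Regularisers vanish at the origin and are positive elsewhere.

**Definition 5.1** *($\delta$-admissible regulariser).* We call $\Omega$ $\delta$-admissible if, for all data whose constraints can be satisfied, there is an interpolant $f_0$ with $f_0^*\in\operatorname{span}\{x_i^*\}$ such that $\Omega(f_0)\le e^\delta\Omega(f)$ for every interpolant $f$.

Here $\delta>0$ is fixed. This differs from the approximate representer theorems of [10], where the error can be made arbitrarily small. When $\Omega$ is a norm, related questions are studied for maps which preserve orthogonality exactly (Koldobsky [5]) or approximately (Mojškerc and Turnšek [6]). We assume neither convexity nor continuity.

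Let $\Delta_{\mathcal B}(\delta)$ be the supremum of $\log(\Omega(x)/\Omega(y))$ over all $x,y\in S$ and all $\delta$-admissible $\Omega$ which are positively homogeneous of degree one. It measures how far such a regulariser can be from a multiple of the norm.

**Theorem 5.2.**

1. For $\|g\|>\|f\|>0$, the maximum of $\Omega(f)/\Omega(g)$ over all $\delta$-admissible $\Omega$ is $e^{\delta n(f,g)}$.
2. For every $\delta$-admissible $\Omega$ there is a non-decreasing $h$ such that, for all $f$ and all $N\ge3$,
$$e^{-(N+1)\delta}\,h(\|f\|/\sigma_N)\le\Omega(f)\le h(\|f\|).$$
3. In every uniform space $\Delta_{\mathcal B}(\delta)\le\pi\sqrt{2\delta}+4\delta$. Moreover
$$\Delta_{L^p}(\delta)\sim\frac{2\sqrt{p-1}}p\,\pi\sqrt{2\delta}\qquad\text{as }\delta\to0,$$
so the leading term of the general bound is attained in Hilbert space.

**Proof.**

***Part 1:*** *(Reduction to a single step)* As in [8, Lemma 3.4], $\Omega$ is $\delta$-admissible if and only if
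$$\Omega(u)\le e^\delta\Omega(v)\quad\text{for every tangent step from } u\text{ to }v. \tag{11}$$
Indeed, for the single data point $(u,\|u\|^2)$ the interpolants are the points one step from $u$, and only $u$ has its dual element in the span of $u^*$. Conversely, let $f_0$ be the interpolant of minimal norm for given data. Then $f_0^*$ vanishes on $\bigcap\ker x_i^*$, so it lies in the span of the $x_i^*$. Either $f_0=0$ or every interpolant is one step from $f_0$. In both cases the required inequality follows.

***Part 2:*** *(General regularisers)* The number $n(f,g)$ is finite by Theorem 3.1, and iterating (11) gives $\Omega(f)\le e^{\delta n(f,g)}\Omega(g)$. Equality holds for
$$\Omega(u)=\exp\big(-\delta\min\{n(f,u),n(f,g)\}\big),\qquad u\neq0,$$
which satisfies (11). For the second statement take $h(r)=\sup_{\|u\|\le r}\Omega(u)$. By Theorem 3.1, every $u$ with $\|u\|\le\|f\|/\sigma_N$ satisfies $\Omega(u)\le e^{(N+1)\delta}\Omega(f)$. This shows that $h$ is finite and gives the lower bound.

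***Part 3:*** *(Homogeneous regularisers)* For $x,y\in S$ put
$$d(x,y)=\inf_{N\ge0}\big(N\delta+\log\Lambda_N(x,y)\big).$$
By (11), every homogeneous $\delta$-admissible $\Omega$ satisfies $\Omega(x)\le e^{d(x,y)}\Omega(y)$. Walks can be scaled and concatenated, so $d$ satisfies the triangle inequality. Also $d(x,x)=0$. Hence $\Omega(u)=\|u\|\exp(-d(x,u/\|u\|))$ satisfies (11) and attains this bound. We conclude that
$$\Delta_{\mathcal B}(\delta)=\sup_{x,y\in S}d(x,y).$$

Theorem 3.1 and (2) give $d(x,y)\le(N+1)\delta+\pi^2/(2(N-1))$ for $N\ge3$. The choice $N=\max\{3,\lceil\pi/\sqrt{2\delta}\rceil+1\}$ proves the general bound.

In $L^p$, Theorem 4.3 with $N=\lceil\pi\sqrt{\gamma/\delta}\rceil$ gives $\Delta_{L^p}(\delta)\le(1+o(1))2\pi\sqrt{\gamma\delta}$. For the reverse inequality fix $x\in S$ and $0<\gamma'<\gamma$. Choose $N_0$ such that $\log\Lambda_N(x,-x)\ge\gamma'\pi^2/N$ for $N\ge N_0$. As $\Lambda_N$ is non-increasing in $N$,
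$$d(x,-x)\ge\min\big\{\gamma'\pi^2/N_0,\ 2\pi\sqrt{\gamma'\delta}\big\}.$$
Letting $\delta\to0$ and then $\gamma'\to\gamma$ completes the proof. ∎

The characterisation of admissible regularisers is therefore stable, with constants which depend neither on the dimension nor on the moduli of convexity and smoothness.

## A Appendix

**Proof** *(Of Proposition 3.2).* Fix a smooth $\theta$-periodic function $\chi$ with $\chi(t)=t$ near zero. For $\alpha>0$ put $\varphi=\chi\tan\alpha$ and
$$\|(r\cos t,r\sin t)\|=re^{\varphi(t)},\qquad r\ge0.$$
For small $\alpha$ the unit circle is smooth, symmetric and positively curved, so this is the norm of a uniform space. If $x(t)$ is the unit vector with polar angle $t$, differentiating the norm gives
$$x(t)^*(x(t'))=e^{\varphi(t)-\varphi(t')}\big(\cos(t'-t)+\varphi'(t)\sin(t'-t)\big).$$

Let $x=x(0)$ and $y=x(\pi+N\alpha)$. By compactness there is an $N$-chain from $x$ to $y$ of maximal product. For small $\alpha$ this product is positive, and we choose the chain with positive factors. As $\alpha\to0$, every limit of these chains is an optimal Euclidean chain from $(1,0)$ to $(-1,0)$ with positive factors. By the strict concavity of $\log\cos$ there are exactly two such chains, with angles $j\theta$ and $-j\theta$ respectively.

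For small $\alpha$ the angles of our chain can therefore be written as $t_j=\pm j\theta+o(1)$ with a common sign, where $t_0=0$ and $t_N=\pm\pi+N\alpha$. Then $\varphi'(t_j)=\tan\alpha$ for all $j$, and $\varphi(t_N)=N\alpha\tan\alpha$. The product equals
$$\left(\frac{e^{-\alpha\tan\alpha}}{\cos\alpha}\right)^N\ \prod_{j=0}^{N-1}\cos(t_{j+1}-t_j-\alpha).$$
The arguments of the cosines lie in $(-\pi/2,\pi/2)$ and add up to $\pm\pi$, so their contribution is at most $\cos^N\theta$. The first factor is less than one, because $-\log\cos\alpha=\int_0^\alpha\tan t\,dt<\alpha\tan\alpha$. By Proposition 2.2 we obtain $\Lambda_N(x,y)>\sigma_N$. ∎
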